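# Robust Matrix Recovery near Verification Time: Frank-Wolfe and Proximal Methods Exchange Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component pursuit recovers an incoherent $n\times n$ matrix of rank $r$ from $\tilde O(nr)$ entries, even when a constant fraction of them are grossly corrupted. Known methods with fast linear convergence tolerate only a fraction $O(1/r)$ and need at least $nr^2$ entries. We give a fast method for the regime of the convex theory. Under the incoherence conditions of Candès, Li, Ma and Wright, with arbitrary errors on a random constant fraction of the entries, it halves the error using $\tilde O(nr)$ entries and $\tilde O(nr^{5/2})$ operations. The rank may be of order $n/\log^5 n$, and the condition number is unrestricted. For spread singular subspaces, which include random ones, the cost falls to $\tilde O(nr^2)$, the cost of evaluating a given factorization on those entries. The methods use low-rank spectral steps for the low-rank term and Frank-Wolfe for the sparse term.

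## 1. Introduction

Let $M=L_0+S_0+N_0$ be an $n\times n$ matrix, in which $L_0$ has rank at most $r$, $S_0$ holds gross errors, and $N_0$ is dense noise with $\|N_0\|_\infty\le\eta$. Each entry belongs to the observed set $\Omega$ with probability $p$ and to the corrupted set $\Gamma$ with probability $\rho$, all independently. The errors are $S_0=\mathcal P_\Gamma[\bar S]$, where $\mathcal P_\Gamma$ zeroes the entries outside $\Gamma$ and $\bar S$ is any matrix. The matrices $L_0,\bar S,N_0$ are fixed in advance and may be tailored to one another. *When convex programming can recover $L_0$, how fast can $L_0$ be computed?*

The convex program in question is *compressive principal component pursuit* (CPCP),
$$\min_{L,S}\ \tfrac12\|\mathcal P_\Omega[L+S-M]\|_F^2+\lambda_L\|L\|_*+\lambda_S\|S\|_1. \tag{1.1}$$
Write the compact SVD as $L_0=U\Sigma V^\top$. The usual assumptions are that, for some $\mu\ge1$,
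$$\max_i\|U^\top e_i\|^2\le\frac{\mu r}{n},\qquad \max_j\|V^\top e_j\|^2\le\frac{\mu r}{n}, \tag{1.2}$$
$$\|UV^\top\|_\infty\le\frac{\sqrt{\mu r}}{n}. \tag{1.3}$$
The noiseless form of (1.1) then succeeds with constant $\rho$, with rank up to order $n/(\mu\log^2n)$, and with $\mu rn\,\mathrm{polylog}(n)$ observations [4, 7, 21].

Algorithms have not kept pace with this theory. Mu, Zhang, Wright and Goldfarb [23] solve (1.1) at essentially linear cost per iteration, using Frank-Wolfe (FW) for $L$ and thresholding for $S$. Their rate is sublinear, and they close by suggesting nonconvex hybrids for high accuracy. Later FW-type methods converge linearly under strong convexity or growth conditions, whose constants enter the rate [13, 14]. Submatrix methods [22] leave a smaller convex program to be solved. Nonconvex methods [8, 25, 29, 30] converge linearly, but their guarantees, which cover worst-case error locations, stop at $\rho=O(1/(\mu r))$.

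Without corruptions, more is known. Kelner et al. [19] proposed the benchmark of *verification time*: the $nr^2$ operations used to evaluate a rank-$r$ factorization on $nr$ entries. They almost attained it for regular subspaces, and [3, 16] attained it up to logarithms under (1.2).

In this paper we obtain bounds of this kind with constant $\rho$. Given $R\ge\|L_0\|_F$ and a target error $\varepsilon\le R$, we assume
$$\mu r\le\frac{n}{C\log^5n},\qquad p\ge C\,\frac{\mu r\log^2n}{n}\,\log\frac{2R}{\varepsilon}. \tag{1.4}$$
Our main result, Theorem 4.5, needs only (1.2) and (1.3). It reaches error $\varepsilon$ in $\tilde O(n(\mu r)^{5/2}\log(2R/\varepsilon))$ operations, where $\tilde O$ hides powers of $\log n$. For spread subspaces, Theorem 3.2 attains verification time. Both results allow dense noise. The table takes $\mu=O(1)$ and omits logarithms.

| Method | Assumptions on $L_0$ | Corrupted fraction | Entries | Operations |
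|---|---|---|---|---|
| [19] | regular | $0$ | $nr^{1+o(1)}$ | $nr^{2+o(1)}$ |
| [3, 16] | (1.2) | $0$ | $nr$ | $nr^2$ |
| [8] | (1.2) | $O(1/r)$ | $nr^2$ | $nr^3$ |
| Theorem 3.2 | (1.2), spread | constant | $nr$ | $nr^2$ |
| Theorem 4.5 | (1.2), (1.3) | constant | $nr$ | $nr^{5/2}$ |

The sample size is optimal up to logarithms [5]. For ranks well above $\sqrt n$, some assumption beyond (1.2) is needed unless planted clique is easy [6].

The obstacle at constant $\rho$ is that the error of an iterate can concentrate on a few entries. Thresholding mistakes these entries for outliers and discards the evidence needed to correct them. We therefore reverse the roles in [23]. Frank-Wolfe selects the outliers, subject to their carrying little of any direction being estimated. Spectral steps find those directions.

Section 2 reviews Frank-Wolfe, describes the sampling and builds our oracles. Sections 3 and 4 treat spread and general incoherent subspaces, respectively. Section 5 discusses what remains open.

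## 2. Preliminaries

Throughout we assume (1.2) and (1.4), and put
$$k=\mu r,\qquad \nu=k/n,\qquad \nu'=C_0\nu\log n,$$
where the absolute constant $C_0$ comes from Lemma 2.2. A *frame* is a matrix $W$ with $n$ rows and at most $2r$ orthonormal columns, whose rows have squared norm at most $\nu'$. We write $P_W=WW^\top$ and $P_W^\perp=I-P_W$. A matrix $L$ is *admissible* if $L=P_WLP_Z$ for some frames $W,Z$.

Section 3 has a parameter $\beta\in(0,1]$, and in Section 4 we take $\beta=1$. Set
$$\delta=10^{-7}\beta,\qquad \rho_0=\delta^2/100.$$
If $\rho\le\rho_0$, we may assume $\rho=\rho_0$. Indeed, write $\Gamma$ as the intersection of independent sets of densities $\rho_0$ and $\rho/\rho_0$, condition on the second, and absorb it into $\bar S$.

"With high probability" (w.h.p.) means with probability $1-O(n^{-10})$. We use the scalar and matrix Chernoff and Bernstein inequalities [27]. Low-rank matrices are stored as factors. We count real arithmetic operations and charge $O(n\ell^2)$ for the SVD of an $n\times\ell$ matrix.

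### 2.1. Frank-Wolfe method

Let $\varphi$ be convex on a compact convex set $\mathcal D$, with second derivative at most $C_\varphi$ along every difference of two points of $\mathcal D$. FW sets $w^{t+1}=w^t+\frac{2}{t+2}(v^t-w^t)$, where $v^t$ minimizes $\langle\nabla\varphi(w^t),\cdot\rangle$ over $\mathcal D$ to additive error $\gamma$. The standard recurrence [17, 23], applied to $\varphi(w^t)-\min\varphi-\gamma$, gives
$$\varphi(w^t)-\min_{\mathcal D}\varphi\le\frac{2C_\varphi}{t+2}+\gamma\qquad(t\ge1). \tag{2.1}$$

### 2.2. Sampling

Let $q=C_1\nu\log^2n$ and $B=\lceil 90\log_2(2R/\varepsilon)\rceil$. We choose $C_1$ large in terms of $\delta$, and then $C$ in (1.4) large in terms of $C_1$ and $\delta$. In particular $qB/p$ is as small a constant as we wish.

Independently assign each observed entry to the *batch* $\Lambda_t$ with probability $q(1-q)^{t-1}/p$, for $t\le B$, and otherwise discard it. Given the earlier batches and their values, each unused entry lies in $\Lambda_t$ with probability $q$ and in $\Gamma$ with probability $\rho$, independently. W.h.p. every batch has at most $2qn^2=\tilde O(nk)$ entries.

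A fresh batch cannot see an error that sits on entries already used. The next lemma rules out such errors. The passage from Rademacher averages to covering numbers follows [12, 26].

**Lemma 2.1.** *Let $\bar\Lambda$ be the union of the batches. W.h.p., every column contains at most $\delta^2n$ entries of $\bar\Lambda$, and*
$$\|\mathcal P_{\bar\Lambda}[L_0-L]\|_F\le\delta^2\|L_0-L\|_F\quad\text{for all admissible }L.$$

*Proof.* The set $\bar\Lambda$ is Bernoulli with density $\bar p\in[q,qB]$, so the first claim is a Chernoff bound.

Let $\mathcal H$ be the set of matrices $H=(L_0-L)/\|L_0-L\|_F$ with $L\ne L_0$ admissible. The columns of $HP_V^\perp$ lie in the range of a frame $W$. Hence $\|H\|_\infty\le2\sqrt{\nu'}$.

Fix a set of $m$ entries, viewed as a bipartite graph. Let $\Xi$ have independent random signs there and zeros elsewhere. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ keeps the entries whose row degree is at least their column degree. With $D$ the diagonal matrix of row degrees, write $\Xi_1=D^{1/2}\tilde\Xi$. Every row and column of $\tilde\Xi$ has squared norm at most one, so $\mathbb E\|\tilde\Xi\|=O(\sqrt{\log n})$. Moreover,
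$$\langle\Xi_1,H\rangle\le\|\Xi_1V\|_F+\|W^\top D^{1/2}\|_F\|\tilde\Xi\|\le\|\Xi_1V\|_F+\sqrt{\nu'm}\,\|\tilde\Xi\|,$$
and $\mathbb E\|\Xi_1V\|_F\le\sqrt{\nu m}$. Transposing the argument handles $\Xi_2$. Thus
$$\mathbb E\sup_{H\in\mathcal H}\langle\Xi,H\rangle=O\big(\sqrt{\nu'm\log n}\big).$$

The $m$ entries are *$t$-shattered* if there are levels $s_{ij}$ such that, for every choice of signs, some $H\in\mathcal H$ has $\Xi_{ij}(H_{ij}-s_{ij})\ge t$ on all of them. In that case the expectation above is at least $mt$, so $m=O(\nu't^{-2}\log n)$.

By [1], a class of $[-1,1]$-valued functions on $N$ points that $(t/4)$-shatters at most $m\ge1$ points has a uniform $t$-cover of size $\exp(O(m\log^2(N/t)))$. Fix such a cover of $\mathcal H$ for each $t=2^i/n\le\sqrt{\nu'}$, $i\ge0$. If $H'$ covers $H$, then
$$\{|H|>3t\}\subseteq\{|H'|>2t\}\subseteq\{|H|>t\}.$$
A fixed set $I$ satisfies $|\bar\Lambda\cap I|\le2\bar p|I|+u$ except with probability $e^{-u}$. A union bound over the covers therefore gives, for all $H$ and $t$,
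$$|\bar\Lambda\cap\{|H|>3t\}|\le2\bar p\,|\{|H|>t\}|+O(\nu't^{-2}\log^3n).$$
Multiply by $36t^2$ and sum over $t$. The entries of size at most $3/n$ contribute a further $O(\bar p)$. We get $\|\mathcal P_{\bar\Lambda}[H]\|_F^2=O(\bar p+\nu'\log^4n)\le\delta^4$. ∎

We work on the event of Lemma 2.1 from now on.

### 2.3. Optimization oracles

**Partial SVD.** Let $X$ have $n$ rows, polynomially many columns, singular values $\sigma_a$ and left singular vectors $u_a$. Rank-$\ell$ subspace iteration [15] returns the projection $\Pi$ onto the range of $(XX^\top)^sXG$, where $G$ is Gaussian with $\ell$ columns and $s=O(\log n)$. It uses $\tilde O(\ell)$ products of $X$ or $X^\top$ with a vector, and $\tilde O(n\ell^2)$ further operations.

In the right singular basis, split $G$ into its first $\ell$ rows $G_1$ and the rest $G_2$. For $a\le\ell$, multiplying by $G_1^{-1}e_a$ shows that $\|(I-\Pi)u_a\|\le\|G_2G_1^{-1}\|(\sigma_{\ell+1}/\sigma_a)^{2s+1}$. Since $\|G_2G_1^{-1}\|\le n^{O(1)}$ w.h.p.,
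$$\sigma_a\|(I-\Pi)u_a\|\le n^{-10}\sigma_{\ell+1}\quad\text{whenever }\sigma_a>2\sigma_{\ell+1}. \tag{2.2}$$
For $\ell=2r$, it follows that
$$\|X-\Pi X\|\le3\sigma_{2r+1},\qquad\|X-\Pi X\|_F^2\le9\sum_{a>r}\sigma_a^2. \tag{2.3}$$

**Rounding to a frame.** Clipping the rows of a basis is a standard way to restore incoherence [18]. For an ill-conditioned matrix, it can damage the leading directions. We clip one band of singular values at a time and lose only a constant factor.

**Lemma 2.2.** *Given $X\in\mathbb R^{n\times m}$ with $m\le n^{O(1)}$, and a positive $\xi\ge\|P_U^\perp X\|_F$, one can w.h.p. compute a frame $W=\mathrm{Round}(X,\xi)$ with $\|P_W^\perp X\|_F\le24\xi$. This takes $\tilde O(r)$ matrix-vector products and $\tilde O((n+m)r^2)$ operations. The same holds with $V$ in place of $U$.*

*Proof.* Let $X'=\Pi X$ with $\ell=2r$. By (2.3), $\|X-X'\|_F\le3\xi$ and $\|P_U^\perp X'\|_F\le4\xi$.

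Put $\tau_j=2^{-j}\cdot4\xi/\sqrt\nu$, and let $J=O(\log n)$ be the first index with $\tau_J\le\xi/\sqrt{2r}$. Let $Q_0$ hold the left singular vectors of $X'$ with values above $\tau_0$. For $1\le j\le J$, let $Q_j$ hold those with values in $(\tau_j,2\tau_j]$. Then
$$\sum_j\tau_j^2\|P_U^\perp Q_j\|_F^2\le16\xi^2.$$
The rows of $P_UQ_j$ have norm at most $\sqrt\nu$, so those of $Q_0$ have norm at most $2\sqrt\nu$. Set $E_0=0$. For $j\ge1$, obtain $Q_j+E_j$ by projecting each row of $Q_j$ onto the ball of radius $\sqrt\nu$. Then $\|E_j\|_F\le\|P_U^\perp Q_j\|_F$.

We next choose matrices $O_j$ with orthonormal columns, starting from $O_0=I$, such that
$$\Phi_j:=\sum_{i\le j}E_iO_iO_i^\top E_i^\top\prec\tfrac14I.$$
It suffices to let $O_j$ hold the eigenvectors of $E_j^\top(\frac14I-\Phi_{j-1})^{-1}E_j$ with eigenvalue below one. By Sylvester's law of inertia, the number of omitted eigenvectors equals the number of eigenvalues of $\Phi_{j-1}+E_jE_j^\top$ that are at least $\frac14$. This number is at most $4\sum_{i\le j}\|E_i\|_F^2$.

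The block matrix $[(Q_j+E_j)O_j]_{j\le J}$ is within $\frac12$ in operator norm of a matrix with orthonormal columns. Its rows have squared norm at most $(J+4)\nu$. Hence an orthonormal basis $W$ of its range has squared row norms at most $4(J+4)\nu\le\nu'$. Finally,
$$\|P_W^\perp X'\|_F^2\le\xi^2+\sum_{j\ge1}4\tau_j^2\Big(\|E_j\|_F^2+4\sum_{i\le j}\|E_i\|_F^2\Big)\le\xi^2+4\cdot\tfrac{19}{3}\cdot16\xi^2\le(21\xi)^2.$$
Each $\Phi_j$ has rank at most $2r$, so each band costs $O(nr^2)$. ∎

In particular, suppose $\|X-L_0\|_F\le b$. Set $W=\mathrm{Round}(X,b)$ and $Z=\mathrm{Round}(X^\top,b)$. Then $\mathrm{Trim}(X,b):=P_WXP_Z$ is admissible, and
$$\|\mathrm{Trim}(X,b)-L_0\|_F\le49b. \tag{2.4}$$

**Frank-Wolfe filter.** This oracle estimates $L_0Z$ for a frame $Z$ with rows $z_j^\top$. For a batch $\Lambda$ and $w\in\mathbb R^\Lambda$, let $\mathcal M(w)$ be block diagonal with blocks
$$\mathcal M_i(w)=\frac1q\sum_{j:(i,j)\in\Lambda}w_{ij}z_jz_j^\top,\qquad i=1,\dots,n.$$
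We read $w_{ij}=1$ as flagging an outlier. The true outliers make $\|\mathcal M(w)\|$ small, and we ask the same of our flags. Spectral filters and their exponential scores come from robust mean estimation [10, 11]. Here the spectral constraint is placed on the entries that are removed. Below, $\circ$ is the entrywise product.

> **Algorithm 1.** $\mathrm{Filter}(L,d,Z)$
> 1. Take a fresh batch $\Lambda$. Set $G=\mathcal P_\Lambda[M-L]$ and $s=8\rho^{-1}\log n$.
> 2. From $w=\mathbf 1$, run $\lceil32s/\rho\rceil$ FW steps on $\varphi(w)=s^{-1}\log\operatorname{tr}\exp(s\mathcal M(w))$ over
> $$\mathcal D=\Big\{w\in[0,1]^\Lambda:\ \sum(1-w_{ij})G_{ij}^2\le2qd^2\Big\}.$$
> 3. Return $LZ+q^{-1}((\mathbf 1-w)\circ G)Z$.

The linear subproblem is a fractional knapsack, solved by sorting. It thresholds each $G_{ij}^2$ at a level proportional to $\partial\varphi/\partial w_{ij}$.

**Lemma 2.3.** *Let $L$ be admissible, $\|L-L_0\|_F\le d$ and $n\eta\le\delta^2d$, with $L$ and $Z$ chosen before the batch is read. W.h.p., Algorithm 1 takes $\tilde O(nkr)$ operations and*
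$$\|\mathrm{Filter}(L,d,Z)-L_0Z\|_F\le\delta d.$$

*Proof.* Let $E=L_0+N_0-L$. Then $G=E$ on $\Lambda\setminus\Gamma$, $\|E\|_F\le1.1d$ and $\|E\|_\infty\le3\sqrt{\nu'}d$. The ratio $\nu'\log n/q=C_0/C_1$ is small. So, conditionally on the past, Chernoff bounds give
$$\|\mathcal M(\mathbf 1)\|\le2,\qquad\|\mathcal M(\mathbf 1_\Gamma)\|\le2\rho,\qquad\|\mathcal P_\Lambda[E]\|_F^2\le2qd^2.$$
We also have
$$\|(q^{-1}\mathcal P_\Lambda[E]-E)Z\|_F\le3\delta^2d. \tag{2.5}$$
To see this, note that the conditional mean involves only used entries, so it has norm at most $2\delta^2d$ by Lemma 2.1. The centered summands, viewed as vectors, have norm at most $3\nu'd/q$ and total variance at most $2\nu'd^2/q$. Bernstein's inequality gives (2.5).

*The FW steps.* We have $\mathbf 1_\Gamma\in\mathcal D$, and $\|\mathcal M(w)\|\le\varphi(w)\le\|\mathcal M(w)\|+\rho/4$ on $\mathcal D$. The second derivative of $\varphi$ along $h$ is at most $s\|\mathcal M(h)\|^2$ [24], so $C_\varphi\le4s$. The partial derivatives are
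$$\frac{\partial\varphi}{\partial w_{ij}}=\frac{\|\exp(s\mathcal M_i(w)/2)z_j\|^2}{q\operatorname{tr}\exp(s\mathcal M(w))},$$
and they sum to at most $\|\mathcal M(\mathbf 1)\|\le2$. The common denominator does not affect the knapsack solution.

As in [2], we compute the numerators to relative error $\rho/16$ using a Taylor polynomial of degree $O(s)$ and $O(\rho^{-2}\log n)$ Gaussian test vectors per block. This costs $\tilde O(r(|\Lambda|+n))$ per step and gives $\gamma\le\rho/8$. By (2.1), the final $w$ satisfies $\|\mathcal M(w)\|\le3\rho$.

*The error.* For $v\in[0,1]^\Lambda$, Cauchy-Schwarz in each row gives
$$\|(v\circ X)Z\|_F^2\le q\|\mathcal M(v)\|\,\|\mathcal P_\Lambda[X]\|_F^2.$$
Apply this to the three terms of
$$(\mathbf 1-w)\circ G-\mathcal P_\Lambda[E]=\mathbf 1_\Gamma\circ\big((\mathbf 1-w)\circ G\big)-\mathbf 1_\Gamma\circ\mathcal P_\Lambda[E]-w\circ\mathcal P_{\Lambda\setminus\Gamma}[E].$$
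In each term the second factor has squared norm at most $2qd^2$. With (2.5), the total error is at most $(4+\sqrt6)\sqrt\rho\,d+3\delta^2d+n\eta\le\delta d$. ∎

We write $\mathrm{Filter}^\top(L,d,W)$ for the transposed procedure, which estimates $W^\top L_0$.

## 3. FW-C Method for Spread Subspaces

Fix $\theta=10^{-5}$. We call $U$ *$\beta$-spread* if $\|x_I\|\le\theta\|x\|$ for every $x$ in its range and every index set $I$ with $|I|\le\beta n$. This is a stronger form of the regularity in [19].

### 3.1. FW-C algorithm: combining Frank-Wolfe and clipping

Let $\mathrm{clip}_c$ truncate entries to $[-c,c]$. A clipped residual is what remains after a soft-thresholding step for $S$. It resembles $L_0-L$ only if that matrix has few large entries. A first call to the filter arranges this on most columns, by moving the error almost into the range of $U$. This gives the Frank-Wolfe-Clipping (FW-C) method.

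> **Algorithm 2.** FW-C
>
> Start with $L=0$ and $d=R$. While $d>\varepsilon$:
> 1. With $Z$ the right frame of $L$ (initially empty), set $L_1=\mathrm{Filter}(L,d,Z)Z^\top$.
> 2. Take a fresh batch $\Lambda$. Set $c=4d/(\beta n)$ and $G=q^{-1}\mathcal P_\Lambda[\mathrm{clip}_c(M-L_1)]$.
> 3. Let $J$ be the set of columns in which more than $\beta nq/2$ entries of $\Lambda$ were clipped. Set $X=(L_1+G)D$, where the diagonal projection $D$ zeroes the columns in $J$.
> 4. Compute the rank-$2r$ partial SVD $\Pi X$, and set $W=\mathrm{Round}(\Pi X,20\theta d)$.
> 5. Set $L\leftarrow\mathrm{Trim}(W\,\mathrm{Filter}^\top(L,d,W),\,d/100)$ and $d\leftarrow d/2$.

### 3.2. Convergence analysis

Dropping heavy columns, and splitting an error into Frobenius-small and spectrally small parts, are ideas from [19].

**Lemma 3.1.** *Let $U,V$ be $\beta$-spread. Suppose $L$ is admissible, $\|L-L_0\|_F\le d$ and $n\eta\le\delta^2d$. W.h.p., one pass of Algorithm 2 gives an admissible matrix within $d/2$ of $L_0$.*

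*Proof.* Put $E=L_0P_Z^\perp=(L_0-L)P_Z^\perp$ and $E_1=L_0+N_0-L_1$. The columns of $E$ lie in the range of $U$, and $\|E\|_F\le d$. By Lemma 2.3, $\|E_1-E\|_F\le2\delta d$.

Let $n_j$ count the entries of column $j$ of $E_1$ that exceed $c$ in magnitude. The number of clipped entries in that column, divided by $q$, has conditional mean within $(\rho+\delta^2)n$ of $n_j$. W.h.p. it is within $\beta n/4$ of $n_j$, for all $j$.

For $j\in J$ we thus have $n_j\ge\beta n/4$ and $\|E_1e_j\|^2\ge4d^2/(\beta n)$. Hence $|J|\le\beta n$. For $j\notin J$ we have $n_j\le\beta n$, so clipping changes column $j$ of $E_1$ by at most $\theta\|Ee_j\|+\|(E_1-E)e_j\|$. Therefore
$$\|(\mathrm{clip}_c(E_1)-E)D\|_F\le(\theta+4\delta)d.$$

Let $\bar G$ be the conditional mean of $G$. It vanishes on used entries, and elsewhere it is within $2\rho c$ of $\mathrm{clip}_c(E_1)$. So
$$\|\bar G-\mathrm{clip}_c(E_1)\|_F\le(2\rho+\delta)cn\le8\delta d/\beta.$$
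Matrix Bernstein gives $\|G-\bar G\|=O(c\sqrt{n\log n/q})\le\theta d/\sqrt r$. Together these bounds yield
$$X=L_0D+F_1+F_2,\qquad\|F_1\|_F\le2\theta d,\qquad\|F_2\|\le\theta d/\sqrt r.$$

It follows that $\sigma_{2r+1}(X)\le3\theta d/\sqrt r$. By (2.3), $\Pi X-L_0D$ equals $F_1$ plus a matrix of operator norm at most $10\theta d/\sqrt r$. Its rank is at most $3r$, so
$$\|\Pi X-L_0D\|_F\le(2+10\sqrt3)\theta d\le20\theta d.$$
Lemma 2.2 now gives $\|P_W^\perp L_0D\|_F\le500\theta d$. The rows of $P_W^\perp L_0$ lie in the range of $V$, and $|J|\le\beta n$, so $\|P_W^\perp L_0\|_F\le501\theta d$.

The matrix trimmed in step 5 is therefore within $(501\theta+\delta)d\le d/100$ of $L_0$. Now apply (2.4). ∎

**Theorem 3.2.** *For every $\beta\in(0,1)$ there are $\rho_0,C>0$ with the following property. Suppose (1.2) and (1.4) hold, $U$ and $V$ are $\beta$-spread, $\rho\le\rho_0$ and $\varepsilon\ge Cn\eta$. With probability at least $1-n^{-5}$, FW-C returns factors of a matrix $L$ with $\|L-L_0\|_F\le\varepsilon$, in*
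$$\tilde O_\beta\big(\mu nr^2\log(2R/\varepsilon)\big)\ \text{operations.}$$

*Proof.* Apply Lemma 3.1 to each of the $\lceil\log_2(R/\varepsilon)\rceil\le n$ passes. A pass uses three batches. A product of $X$ with a vector costs $\tilde O(nk)$, so a pass costs $\tilde O(nkr)$. ∎

**Remark 1.** Uniformly random subspaces are w.h.p. $\beta$-spread for an absolute $\beta$, provided $r/n$ is below a small constant. Indeed, a Gaussian $n\times r$ matrix has smallest singular value at least $\sqrt n/2$. Its restriction to $\beta n$ given rows has norm at most $\sqrt{\beta n}+\sqrt r+\theta\sqrt n/4$, except with probability $e^{-\theta^2n/32}$. For small $\beta$ this survives a union bound over the row sets. Such subspaces also have $\mu r=O(r+\log n)$.

## 4. FW-A Method for Incoherent Subspaces

We now drop spreadness and assume (1.3). The part of $L_0$ still missing may have nearly all its energy on a few entries, so one clipped step need not reveal it. We show that $O(\sqrt k)$ accelerated proximal steps on CPCP reveal a constant fraction of it, and that each step needs only an SVD of rank $O(k)$.

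Put $\zeta=\sqrt k/n$ and $Y=UV^\top$. Let $\mathcal P_\perp H=P_U^\perp HP_V^\perp$ and $\mathcal P_TH=H-\mathcal P_\perp H$. Define
$$N(H)=\zeta\|H\|_1+\|\mathcal P_\perp H\|_*.$$
Since $\|Y+\mathcal P_\perp G\|\le1$ whenever $\|G\|\le1$, every matrix $X$ satisfies
$$\|X\|_*-\langle Y,X\rangle\ge\|\mathcal P_\perp X\|_*. \tag{4.1}$$

### 4.1. Properties of the objective

In this section $\Lambda$ is the first batch, which is reused in all proximal steps. Let $h_c$ be the Huber function, equal to $x^2/(2c)$ for $|x|\le c$ and to $|x|-c/2$ otherwise. Define
$$f(X)=\frac{4\zeta}{q}\sum_{(i,j)\in\Lambda}h_c(X_{ij}-M_{ij}).$$
Up to a constant factor, $f+\|\cdot\|_*$ is (1.1) on $\Lambda$ with $S$ eliminated, for $\lambda_S=c$ and $\lambda_L=cq/(4\zeta)$.

The next proof uses symmetrization and contraction, as was done for nuclear norm balls in [9]. Working with $N$ keeps the sample size linear in $k$.

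**Lemma 4.1.** *W.h.p., the following hold for all $H$ and all $c>0$:*
$$\zeta\,\big|\,\|\mathcal P_{\Lambda'}[H]\|_1/q'-\|H\|_1\big|\le\delta N(H), \tag{4.2}$$
$$\frac\zeta q\sum_\Lambda h_c(H_{ij})\le\frac{\zeta}{2c}\|H\|_F^2+\delta\|H\|_*, \tag{4.3}$$
$$\|\mathcal P_\Lambda[\mathcal P_TH]\|_F^2\le2q\|\mathcal P_TH\|_F^2. \tag{4.4}$$
*Here $(\Lambda',q')$ is any of $(\Lambda,q)$, $(\Lambda\cap\Gamma,\rho q)$ and $(\Lambda\setminus\Gamma,(1-\rho)q)$.*

*Proof.* We have $\|\mathcal P_T(e_ie_j^\top)\|_F^2\le2\nu$, so (4.4) is a matrix Chernoff bound.

Let $\Xi$ have independent random signs divided by $q'$ on $\Lambda'$, and zeros elsewhere. Let $h$ be 1-Lipschitz with $h(0)=0$, and let $\mathcal K$ be a bounded set. Symmetrization and contraction [20, Theorem 4.12] give, for $m\ge1$,
$$\Big\|\sup_{H\in\mathcal K}\Big|\frac1{q'}\sum_{\Lambda'}h(H_{ij})-\sum_{i,j}h(H_{ij})\Big|\Big\|_{L^m}\le4\Big\|\sup_{H\in\mathcal K}|\langle\Xi,H\rangle|\Big\|_{L^m}.$$
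Take $m=\lceil11\log n\rceil$. By Bernstein's inequalities, both $\|\mathcal P_T\Xi\|_\infty$ and $\zeta\|\Xi\|$ have $L^m$ norm $O(\sqrt{\nu\log n/q'})\le\delta/100$. Also,
$$\zeta|\langle\Xi,H\rangle|\le\max\{\|\mathcal P_T\Xi\|_\infty,\zeta\|\Xi\|\}\,N(H).$$
Markov's inequality, with $h=|\cdot|$ and $\mathcal K=\{N\le1\}$, proves (4.2).

For (4.3), scaling reduces us to $c=1$. Apply the same argument with $h=h_1$ to $O(\log n)$ nuclear norm balls of dyadic radii. This proves (4.3) for $1\le\|H\|_*\le2n^{5/2}$. Below this range, the left side is at most $\zeta\|H\|_*/q\le\delta\|H\|_*$. Above it, $\|H\|_F\ge2n^2$, and the left side is at most $\zeta n^2\|H\|_F\le\zeta\|H\|_F^2/2$. ∎

**Lemma 4.2.** *On this event, if $\eta\le c$, then for all $X$ and $H$:*

(a) $f(L_0+H)-f(L_0)\ge3\zeta\|H\|_1-4\delta\|\mathcal P_\perp H\|_*-20\zeta n^2c$.

(b) $f(X+H)\le f(X)+\langle\nabla f(X),H\rangle+\frac{32\zeta}{c}\|H\|_F^2+32\delta\|\mathcal P_\perp H\|_*$.

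(c) *Every convex combination $G$ of gradients of $f$ has $\sigma_{\lceil1024k\rceil}(G)\le\frac12$.*

*Proof.* (a) Each Huber term changes by at least $|H_{ij}|-c/2-2\eta$ off $\Gamma$, and by at least $-|H_{ij}|$ on $\Gamma$. By (4.2) and $|\Lambda|\le2qn^2$, the change in $f$ is at least
$$4(1-2\rho)\zeta\|H\|_1-4\delta N(H)-20\zeta n^2c.$$

(b) For scalars,
$$h_c(x+t)-h_c(x)-h_c'(x)t\le\min\{t^2/(2c),2|t|\}\le4h_c(t).$$
Convexity and $h_c(2v)\le4h_c(v)$ give $h_c(u+v)\le u^2/c+2h_c(v)$. Use this with $H=\mathcal P_TH+\mathcal P_\perp H$, and apply (4.4) to the first part and (4.3) to the second.

(c) The matrix $G$ is supported on $\Lambda$, and $\|G\|_\infty\le4\zeta/q$. Let $H=\sum_{a\le m}u_av_a^\top$ be formed from its leading singular vectors. By (4.2),
$$m\,\sigma_m(G)\le\langle G,H\rangle\le4\zeta\|H\|_1+4\delta N(H)\le8\sqrt{km}+4\delta m.$$
Take $m=\lceil1024k\rceil$. ∎

### 4.2. Accelerated proximal steps

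We use the dual averaging form of acceleration [28]. It thresholds an average of gradients, so Lemma 4.2(c) bounds the rank in advance.

> **Algorithm 3.** $\mathrm{Directions}(X_0,b)$
>
> Set $K=\lceil10^3\sqrt k/\delta\rceil$, $c=b/(nK)$, $a=c/(256\zeta)$, $a_t=ta$, $A_t=\sum_{s\le t}a_s$ and $\Theta_0=X_0$. For $t=1,\dots,K$:
> 1. Set $\hat X_t=(A_{t-1}X_{t-1}+a_t\Theta_{t-1})/A_t$.
> 2. Compute the partial SVD of $X_0-\sum_{s\le t}a_s\nabla f(\hat X_s)$ with $\ell=4r+\lceil1024k\rceil$. Soft-threshold its singular values at $A_t$ to get $\Theta_t$.
> 3. Set $X_t=(A_{t-1}X_{t-1}+a_t\Theta_t)/A_t$.
>
> Factor $\Theta_t=P_tQ_t^\top$ with $\|P_t\|_F^2=\|Q_t\|_F^2=\|\Theta_t\|_*$. Form the block matrices $P=[\sqrt{a_t/A_K}\,P_t]_{t=1}^K$ and $Q=[\sqrt{a_t/A_K}\,Q_t]_{t=1}^K$.
>
> Return $W=\mathrm{Round}(P,\sqrt{2\delta b})$ and $Z=\mathrm{Round}(Q,\sqrt{2\delta b})$.

The matrices $X_t$ and $\hat X_t$, $t\ge1$, are needed only on $\Lambda$. Each step therefore costs $\tilde O(nk^2)$. The matrices $P$ and $Q$ have $O(k^{3/2})$ columns, so the whole call costs $\tilde O(nk^{5/2})$.

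For the analysis, put
$$H_t=X_t-L_0,\qquad D_t=\frac1{A_t}\sum_{s\le t}a_s\big(\|\Theta_s\|_*-\langle Y,\Theta_s\rangle\big).$$

**Lemma 4.3.** *Suppose $\operatorname{rank}X_0\le4r$, $\|X_0-L_0\|_F\le b$ and $\eta\le b/(nK)$. W.h.p.,*
$$\|H_K\|_F\le1.2\,b,\qquad D_K+\zeta\|H_K\|_1\le\delta b.$$

*Proof.* Let $l_s$ be the linearization of $f$ at $\hat X_s$, and let
$$\psi_t(X)=\tfrac12\|X-X_0\|_F^2+\sum_{s\le t}a_s\big(l_s(X)+\|X\|_*\big).$$
Its minimizer $\Theta_t^\star$ is obtained by exact thresholding of the matrix in step 2. By Lemma 4.2(c) and Weyl's inequality, that matrix has $\sigma_{\ell+1}\le A_t/2$. The computed $\Theta_t$ minimizes $\psi_t$ among matrices with columns in the range of $\Pi$. Comparing it with $\Pi\Theta_t^\star$, and using (2.2) and $A_t=O(b)$, gives
$$\psi_t(\Theta_t)-\min\psi_t\le\sum_{\sigma_i>A_t}\sigma_i^2\|(I-\Pi)u_i\|^2\le\xi:=\delta b^2/K.$$
By strong convexity, $\|\Theta_t-\Theta_t^\star\|_F^2\le2\xi$ and
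$$\psi_{t-1}(\Theta_t)\ge\psi_{t-1}(\Theta_{t-1})+\tfrac14\|\Theta_t-\Theta_{t-1}\|_F^2-2\xi.$$

Next, $X_t-\hat X_t=(a_t/A_t)(\Theta_t-\Theta_{t-1})$ and $a_t^2/A_t\le2a$. Convexity and Lemma 4.2(b) give
$$\begin{aligned}A_{t-1}f(X_{t-1})+a_tl_t(\Theta_t)&\ge A_tl_t(X_t)\\&\ge A_tf(X_t)-\tfrac14\|\Theta_t-\Theta_{t-1}\|_F^2-32\delta a_t\|\mathcal P_\perp(\Theta_t-\Theta_{t-1})\|_*.\end{aligned}$$
Induction on the last two displays yields
$$\psi_t(\Theta_t)\ge A_tf(X_t)+\sum_{s\le t}a_s\|\Theta_s\|_*-2t\xi-32\delta\sum_{s\le t}a_s\|\mathcal P_\perp(\Theta_s-\Theta_{s-1})\|_*. \tag{4.5}$$
In the other direction, $l_s\le f$ and strong convexity give
$$\psi_t(\Theta_t)\le\xi+\tfrac12b^2+A_t\big(f(L_0)+\|L_0\|_*\big)-\tfrac12\|\Theta_t^\star-L_0\|_F^2. \tag{4.6}$$

By (4.1) and $a_{s+1}\le2a_s$, the last sum in (4.5) is at most $3A_tD_t+2a\sqrt r\,b$. Also $\|\mathcal P_\perp H_t\|_*\le D_t$. By (1.3),
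$$\sum_{s\le t}a_s\|\Theta_s\|_*-A_t\|L_0\|_*=A_t\big(D_t+\langle Y,H_t\rangle\big)\ge A_t\big(D_t-\zeta\|H_t\|_1\big).$$
Combining these facts with (4.5), (4.6) and Lemma 4.2(a), we obtain
$$\begin{aligned}&A_t\big[(1-100\delta)D_t+2\zeta\|H_t\|_1\big]+\tfrac12\|\Theta_t^\star-L_0\|_F^2\\&\qquad\le\tfrac12b^2+(2t+1)\xi+64\delta a\sqrt r\,b+20\zeta n^2cA_t\le0.6\,b^2.\end{aligned}$$
The last step uses $a=b/(256K\sqrt k)$ and $A_t\le aK^2$.

So every $\Theta_t$ lies within $1.2b$ of $L_0$, and so does their average $X_K$. The second claim follows from $A_K\ge aK^2/2\ge b/\delta$. ∎

Lemma 4.3 does not say that the Frobenius error has decreased. What improves is the pair of subspaces.

**Lemma 4.4.** *Under the same hypotheses, w.h.p. $W$ and $Z$ are frames, and*
$$\|P_W^\perp L_0P_Z^\perp\|_F\le0.86\,b.$$

*Proof.* We have $X_K=PQ^\top$. Put $F_\pm=\frac12(U^\top P\pm V^\top Q)$ and $\xi=\sqrt{2\delta b}$. Expanding squares gives
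$$\|P_U^\perp P\|_F^2+\|P_V^\perp Q\|_F^2+4\|F_-\|_F^2=2D_K\le\xi^2.$$
Hence Lemma 2.2 applies to $P$ and $Q$. Moreover $\|P-UF_+\|_F\le\xi$ and $\|Q-VF_+\|_F\le\xi$, so
$$\|P_W^\perp UF_+\|_F\le25\xi,\qquad\|P_Z^\perp VF_+\|_F\le25\xi.$$

Write $H=H_K$ and $E=U^\top HV=(F_++F_-)(F_+-F_-)^\top-\Sigma$. Taking symmetric parts,
$$\Sigma=F_+F_+^\top-F_-F_-^\top-E_{\rm sym}.$$
Therefore $\|P_W^\perp L_0P_Z^\perp\|_F\le626\xi^2+\|E_{\rm sym}\|_F$.

Finally, $\|E_{\rm sym}\|_F^2=\frac12\|E\|_F^2+\frac12\operatorname{tr}(E^2)$, and (1.3) gives
$$\operatorname{tr}(E^2)=\sum_{i,j,i',j'}H_{ij}\,Y_{i'j}\,H_{i'j'}\,Y_{ij'}\le\zeta^2\|H\|_1^2\le\delta^2b^2.$$
Thus $\|E_{\rm sym}\|_F^2\le\frac12(1.44+\delta^2)b^2\le(0.85b)^2$. Since $626\xi^2\le0.01b$, the claim follows. ∎

### 4.3. FW-A algorithm: combining Frank-Wolfe and accelerated proximal steps

The filter can estimate all of $L_0$ except $P_W^\perp L_0P_Z^\perp$, and Lemma 4.4 makes that remainder smaller than the current error bound. Alternating the two gives the Frank-Wolfe-Accelerated (FW-A) method.

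> **Algorithm 4.** FW-A
>
> Start with $L=0$ and $d=R$. While $d>\varepsilon$:
> 1. Set $X=L$ and $b=d$.
> 2. Repeat 44 times:
>    - $(W,Z)\leftarrow\mathrm{Directions}(X,b)$;
>    - $X\leftarrow W\,\mathrm{Filter}^\top(L,d,W)+P_W^\perp\,\mathrm{Filter}(L,d,Z)\,Z^\top$;
>    - $b\leftarrow0.9\,b$.
> 3. Set $L\leftarrow\mathrm{Trim}(X,b)$ and $d\leftarrow d/2$.

**Theorem 4.5.** *There are absolute constants $\rho_0,C>0$ with the following property. Suppose (1.2), (1.3) and (1.4) hold, $\rho\le\rho_0$ and $\varepsilon\ge C\sqrt{\mu r}\,n\eta$. With probability at least $1-n^{-5}$, FW-A returns factors of a matrix $L$ with $\|L-L_0\|_F\le\varepsilon$. It uses*
$$O\big(\mu rn\log^2n\,\log(2R/\varepsilon)\big)\ \text{entries}\quad\text{and}\quad\tilde O\big(n(\mu r)^{5/2}\log(2R/\varepsilon)\big)\ \text{operations.}$$

*Proof.* Suppose that at the start of a pass $L$ is admissible and $\|L-L_0\|_F\le d$. We claim that $\operatorname{rank}X\le4r$ and $\|X-L_0\|_F\le b$ hold throughout step 2.

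Each repetition starts with $b\ge0.9^{43}d\ge d/100$, so the noise conditions of Lemmas 2.3 and 4.3 hold. We have
$$L_0=P_WL_0+P_W^\perp L_0P_Z+P_W^\perp L_0P_Z^\perp.$$
By Lemmas 2.3 and 4.4, the new $X$ is within $2\delta d+0.86b\le0.9b$ of $L_0$. Its rank is at most $4r$, which proves the claim.

By (2.4), step 3 gives an admissible matrix with error at most $49\cdot0.9^{44}d\le d/2$. A pass uses 88 fresh batches and $\tilde O(nk^{5/2})$ operations. There are $O(BK)=O(n^{3/2})$ randomized calls in all, and a union bound completes the proof. ∎

**Remark 2.** In both theorems, $\mathcal P_\Omega[M-L]$ estimates $\mathcal P_\Omega[S_0]$ to Frobenius error $\varepsilon+n\eta$. If $|\Omega|\ge n(\mu r)^{3/2}$, a pass of FW-A costs $\tilde O(\mu r|\Omega|)$, the price of $\tilde O(\mu r)$ matrix-vector products with the data. This covers fully observed robust PCA up to $\mu r=n^{2/3}$.

## 5. Discussion

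Up to logarithmic factors, the ranks and sample sizes for which principal component pursuit is known to withstand a constant fraction of errors are also within reach of a linearly convergent method whose cost is nearly linear in $n$. Frank-Wolfe is only ever run to constant accuracy, so its sublinear rate does no harm.

Several questions remain. Under (1.2) and (1.3) alone, a factor $\sqrt r$ still separates FW-A from verification time at the smallest sample size. Fresh batches cost a factor $\log(2R/\varepsilon)$ in the number of entries, and they require the error values to be fixed before $\Gamma$ is drawn. Finally, our constants were chosen to keep the proofs short. The resulting $\rho_0$ is very small, and we make no claim about practical performance.
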